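\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\spmv}{\textsc{spmv}}
\DeclareMathOperator{\artanh}{artanh}
\DeclareMathOperator{\tr}{tr}

\title{The pipeline length needed to hide communication in the\\
Conjugate Gradient method under independent timing noise}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The deep pipelined Conjugate Gradient method p($l$)-CG overlaps each global reduction with $l$ sparse
matrix-vector products (\spmv s). Its performance model predicts that a reduction of latency $L$ is fully
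hidden as soon as $l$ \spmv s take time $L$. This work determines how much of that prediction survives
timing noise on $N$ processes. We assume that the durations of the local products and of the halo exchanges
are independent random variables with fixed distributions, and we neglect vector updates. For every
communication graph the speedup over classic CG is at most $2l+1$, and if the local product time is unbounded,
a bounded time per iteration requires $l$ of order at least $\log N$. For regular process grids and noise with
an exponential moment we prove matching lower and upper bounds. Let $\mu$ be the limiting time per iteration
without reductions. The shortest pipeline that attains a given time per iteration $t>\mu$ satisfies
$tl=L+(1/\vartheta(t)+o(1))\log N$, where $\vartheta(t)$ is determined by a last passage percolation problem.
For a chain of processes with shifted exponential noise of equal scale in both phases, the equation for
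$\vartheta(t)$ is explicit. In that case, for $\log N\ll l\le N^{o(1)}$, the time per iteration exceeds $\mu$
by a term of order $(\log N/l)^2$ when $L/(\mu l)$ is bounded below one, and of order $(\log N/l)^{2/3}$ at
the balance point $L=\mu l$. The leading constants are determined in both regimes.
\end{abstract}

\section{Introduction}\label{sec:intro}

The Conjugate Gradient (CG) method \cite{HS} is the standard Krylov subspace solver for a sparse symmetric
positive definite system $Ax=b$. On a distributed memory machine an iteration communicates in two ways. The
sparse matrix-vector product (\spmv) exchanges halo data between neighboring processes, and the dot products
call for a reduction over all $N$ processes. For large $N$ the reductions limit the performance. Remedies
include look-ahead recurrences \cite{VR}, $s$-step methods \cite{CG89}, and pipelined methods
\cite{GAMV,GV}, which keep computing while a reduction is in progress.

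Cornelis, Cools and Vanroose \cite{CCV} introduced the p($l$)-CG method, in which the result of a reduction is
needed only $l$ iterations after it has been requested. If a reduction takes time $L$ and an \spmv{} takes
time $\mu$, their estimate for the time per iteration is
\begin{equation}\label{eq:det}
  \tau=\max(L/l,\;\mu),
\end{equation}
see \cite[Table 1]{CCV}. According to \eqref{eq:det} the speedup over classic CG peaks at $2l+1$ when
$L=\mu l$, and a pipeline longer than $L/\mu$ brings no further gain. A stabilized variant \cite{CCV19} and
larger experiments \cite{CCGV} followed. The storage and vector work of these methods grow with $l$, so it is
important to know the shortest pipeline that suffices.

Actual run times fluctuate, and a blocking reduction makes every process wait for the slowest one
\cite{AGV,HY}. Morgan et al.\ \cite{MKSS,MSKM} proposed stochastic performance models for Krylov subspace
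methods to describe this effect. In \cite{MKSS} a pipelined method is represented by processes that never wait
for each other, and the predicted speedup for exponential noise is unbounded in $N$. In our terms that model
has $l=\infty$ and no halo exchange, whereas \eqref{eq:det} has a finite $l$ and no noise. We analyze noise,
halo exchange and a finite pipeline together, in the model with independent durations that is specified in
Section~\ref{sec:model}. The results are as follows.
\begin{enumerate}
\item On every communication graph the speedup over classic CG is at most $2l+1$. If the local product time
exceeds $t$ with positive probability, then $\tau\le t$ requires $tl-L$ to be of order at least $\log N$.
Noise with a power law tail forces $l$ to grow like a power of $N$.
\item On regular process grids of any dimension, with noise that has an exponential moment, we find the exact
coefficient of $\log N$ in this requirement, uniformly in $L$ (Theorem~\ref{th:threshold}).
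\item For a chain of processes with shifted exponential noise of equal scale in the exchange and the local
product, we obtain the limiting time per iteration in closed form. We also find the rate, including its
constant, at which the overhead vanishes for $\log N\ll l\le N^{o(1)}$ and $L\le\mu l$
(Section~\ref{sec:chain}). The exponents differ from those without halo exchange.
\end{enumerate}

Parts of the problem have been studied in other settings. Without halo exchange the processes form a fork-join
system. Waiting times in open fork-join queues grow like $\log N$ \cite{BMS}, with a constant given by a
Cram\'er--Lundberg exponent \cite{SVZ}, and the special case of Theorem~\ref{th:threshold} without halo
exchange is a closed loop counterpart of that law. A logarithmic loss of throughput under window control was
shown for multicast networks in \cite{CBD}. Neighbor synchronization without any global constraint is analyzed
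in \cite{CN,LS}. Its connection with Kardar--Parisi--Zhang growth was observed for discrete event simulation in
\cite{KTNR}, and an additional global window was studied numerically in \cite{KNK}. We know of no earlier sharp
result that combines neighbor synchronization with a delayed global reduction. Our tools are the path
description of max-plus systems \cite{BCOQ}, the idea of an effective bandwidth \cite{Kelly}, and the exact
solution of last passage percolation with exponential weights \cite{Sep,Joh}.

Section~\ref{sec:model} turns the p($l$)-CG schedule into a random recurrence and describes its critical
paths. Section~\ref{sec:general} gives the bounds that hold on every graph. Section~\ref{sec:analysis} contains
the sharp analysis for process grids, and Section~\ref{sec:chain} evaluates the results for a matrix that is
partitioned by rows. Section~\ref{sec:concl} summarizes the findings and their limitations. All logarithms are
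natural.

\section{From deterministic to random iteration times}\label{sec:model}

\subsection{Brief recapitulation of the p($l$)-CG schedule}

Only the order of operations in \cite[Alg.~3]{CCV} matters here. In iteration $i$ a process first takes part in
one \spmv. It then waits for the reduction that was posted in iteration $i-l$, performs local scalar and vector
updates, and posts its contribution to reduction $i$. Reductions progress in the background, and several may
be in flight at once. As in the derivation of \eqref{eq:det}, we neglect the local updates.

\subsection{The timing model}

A \emph{layout} consists of $N$ processes and a family of \emph{links}. A link is a set of one or two
processes, and every process belongs to at least one link. Two cases will be studied in detail.
\begin{itemize}
\item The \emph{$d$-dimensional grid} has processes $\{1,\ldots,\nu\}^d$, with $\nu\ge2$ and $N=\nu^d$. Its
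links are the pairs of nearest neighbors. For $d=1$ we call it the \emph{chain}.
\item In the \emph{uncoupled layout} the links are the $N$ singletons. Processes then interact only through the
reductions.
\end{itemize}

In iteration $i$ the exchange on a link $e$ starts when its members have finished iteration $i-1$, and it takes
time $Y(e,i)$. When all of its exchanges are complete, process $p$ computes its local product in time $X(p,i)$.
A reduction is complete a fixed time $L\ge0$ after the last process has posted it. The $X(p,i)$ and $Y(e,i)$
are mutually independent copies of two nonnegative random variables $X$ and $Y$ with finite means. We take $X$
and $Y$ independent, and their distributions do not depend on $N$, $l$ or $L$.

Let $l\ge1$, and let $C(p,i)$ be the time at which $p$ posts reduction $i$. With $C(p,0)=0$ and
$C_i:=\max_pC(p,i)$ we have, for $i\ge1$,
\begin{equation}\label{eq:rec}
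  C(p,i)=\max\Big\{X(p,i)+\max_{e\ni p}\Big(Y(e,i)+\max_{q\in e}C(q,i-1)\Big),\;\; L+C_{i-l}\Big\},
\end{equation}
where the second entry is omitted for $i<l$. The \emph{time per iteration} is
\[
  \tau:=\lim_{k\to\infty}\E C_k/k .
\]
The limit exists by Theorem~\ref{th:general} below.

\begin{remark}\textbf{Scope of the lower bounds.}\label{rem:scope}
The right-hand side of \eqref{eq:rec} is monotone in the earlier completion times. By induction, every lower
bound in this paper therefore applies to any method whose completion times satisfy \eqref{eq:rec} with $\ge$
in place of $=$. This allows arbitrary additional local work, and so covers p($l$)-GMRES \cite{GAMV} and the
stabilized method \cite{CCV19}. A method that exchanges halos in every iteration but posts a reduction only in
every $s$-th one, and waits for it $l$ iterations later, satisfies the inequality with $l+s-1$ in place of $l$.
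Methods that skip halo exchanges or ignore late processes are not covered.
\end{remark}

\subsection{Critical paths}

A \emph{path} on the interval of iterations $I=\{i+1,\ldots,i+s\}$ is a sequence
$(p_0,e_1,p_1,\ldots,e_s,p_s)$ of processes and links with $p_{a-1},p_a\in e_a$. The case $p_{a-1}=p_a$ is
allowed. The weight of the path is
\[
  \sum_{a=1}^s\big(Y(e_a,i+a)+X(p_a,i+a)\big).
\]
Let $H(I)$ be the largest weight of a path on $I$, with $H(\emptyset)=0$, and put
$h_s:=\E H(\{1,\ldots,s\})$. Thus $h_s$ is the expected time for $s$ consecutive \spmv s, from a common start
and without reductions.

Paths can be extended and weights are nonnegative, so $H(I)\le H(I')$ for $I\subseteq I'$. For adjacent
intervals, $H(I\cup I')\le H(I)+H(I')$. In particular the time per iteration without reductions,
$\tau_{\rm free}:=\lim_s h_s/s$, exists.

A \emph{splitting} of $k$ is a sequence of integers $s_0,\ldots,s_j\ge0$ with $s_0+\cdots+s_j+jl=k$. It divides
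$\{1,\ldots,k\}$ into intervals $I_0,\ldots,I_j$ of lengths $s_0,\ldots,s_j$, separated by $j$ gaps of length
$l$.

\begin{lemma}\label{lem:path}
For every $k\ge0$,
\begin{equation}\label{eq:path}
  C_k=\max_{\text{\rm splittings of }k}\Big(jL+\sum_{a=0}^jH(I_a)\Big).
\end{equation}
\end{lemma}

\begin{proof}
We show by induction that $C(p,k)$ is given by the same maximum, with the path on $I_j$ required to end in $p$
if $I_j\ne\emptyset$. This is clear for $k=0$. Let $k\ge1$. For the splittings with $s_j\ge1$, removing the
last step of the last path gives the first entry of \eqref{eq:rec}. For those with $s_j=0$, which exist only if
$k\ge l$, removing the last gap gives the second entry. Maximizing over $p$ yields \eqref{eq:path}.
\end{proof}

A reduction thus lets the critical path give up $l$ iterations, collect $L$, and resume at \emph{any} process.
The free choice among $N$ processes is the effect that \eqref{eq:det} does not capture.

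\section{Bounds that hold for every layout}\label{sec:general}

We use the bounded differences inequality \cite{McD}. If $W$ is a function of $k$ independent random vectors,
and changing any one of them changes $W$ by at most $K$, then
\begin{equation}\label{eq:mcd}
  \E e^{\theta(W-\E W)}\le e^{\theta^2kK^2/8},\qquad\theta>0 .
\end{equation}
For $J$ such variables, not necessarily independent of each other, Jensen's inequality and the best choice of
$\theta$ give
\begin{equation}\label{eq:max}
  \E\max_aW_a\le\max_a\E W_a+K\sqrt{k\log J/2}.
\end{equation}

\begin{theorem}\label{th:general}
For every layout the limit $\tau$ exists, and
\begin{equation}\label{eq:lower}
  \tau\ge\tau_*:=\sup_{s\ge0}\frac{L+h_s}{l+s}.
\end{equation}
Moreover,
\begin{equation}\label{eq:two}
  \frac{L+h_l}{2l}\le\tau\le\frac{L+h_l}{l}.
\end{equation}
If $X+Y$ takes its values in an interval of length $K$, then $\tau\le\tau_*+K\sqrt{\log(el)/(2l)}$.
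\end{theorem}

\begin{proof}
Joining a splitting of $k$ and a splitting of $k'$ by a gap shows that
$\E C_{k+l+k'}\ge\E C_k+L+\E C_{k'}$. The sequence $L+\E C_{k-l}$, $k\ge l$, is therefore superadditive. By
Fekete's lemma $\tau$ exists and equals $\sup_{s\ge0}(L+\E C_s)/(l+s)$. Since $\E C_s\ge h_s$, we obtain
\eqref{eq:lower}. The choice $s=l$ gives the left half of \eqref{eq:two}.

Now let $k$ be a multiple of $l$, and cut $\{1,\ldots,k\}$ into $k/l$ blocks of length $l$. In any splitting
$j\le k/l$, and each block meets at most one of the intervals $I_a$. Hence $\sum_aH(I_a)$ is at most the sum of
$H$ over all blocks. This gives $\E C_k\le(k/l)(L+h_l)$, which is the right half of \eqref{eq:two}.

For the last claim, the value of a fixed splitting in \eqref{eq:path} has mean at most
$\sum_a(L+h_{s_a})\le\tau_*(k+l)$. It changes by at most $K$ when all durations of one iteration are changed. A
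splitting is determined by the first indices of its gaps, so there are at most
$\sum_{j\le k/l}\binom kj\le(el)^{k/l}$ splittings. Apply \eqref{eq:max}, divide by $k$ and let $k\to\infty$.
\end{proof}

Without noise we have $K=0$ and $h_s=\mu s$, and the theorem reduces to \eqref{eq:det}. In the same model an
iteration of classic CG consists of one \spmv{} from a common start and two blocking reductions. Its expected
duration is $\tau_{\rm CG}=2L+h_1$.

\begin{corollary}\label{cor:speedup}
For every layout and all distributions of $X$ and $Y$, $\tau_{\rm CG}\le(2l+1)\tau$. If $L=0$, then
$\tau_{\rm CG}\le(l+1)\tau$.
\end{corollary}

\begin{proof}
The cases $s=0$ and $s=1$ of \eqref{eq:lower} read $L\le l\tau$ and $L+h_1\le(l+1)\tau$.
\end{proof}

Noise thus cannot raise the speedup above the value $2l+1$ found in \cite{CCV}. In our model, an unbounded
speedup such as the one predicted in \cite{MKSS} needs an unbounded pipeline length. The next result shows how
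fast the length has to grow.

\begin{corollary}\label{cor:growth}
Fix $t>0$. On every layout the following holds.
\begin{enumerate}
\item[(a)] If $\Prob(X>t)>0$, there are $c_0>0$ and $N_0$, depending only on $t$ and the distribution of $X$,
such that $\tau\le t$ and $N\ge N_0$ imply $tl-L\ge c_0\log N$.
\item[(b)] If $\Prob(X\ge x)\ge x^{-\alpha}$ for all $x\ge1$, where $\alpha>1$, then $\tau\le t$ implies
$l\ge\big(N/(4t)^\alpha\big)^{1/(\alpha-1)}$.
\end{enumerate}
\end{corollary}

\begin{proof}
(a) Choose $u>0$ and $\rho\in(0,1)$ with $\Prob(X\ge t+u)\ge\rho$, and let
$s=\lfloor\log N/(2\log(1/\rho))\rfloor$. With probability at least $1-e^{-\sqrt N}$, some process $p$ has
$X(p,i)\ge t+u$ for all $i\le s$. A path may stay at $p$, so $h_s\ge s(t+u/2)$ for large $N$. By
\eqref{eq:lower}, $\tau\le t$ implies $tl-L\ge h_s-ts\ge su/2$.

(b) With probability at least $1-1/e$, one of the $Nl$ durations $X(p,i)$ with $i\le l$ is at least
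$(Nl)^{1/\alpha}$. Thus $h_l\ge(Nl)^{1/\alpha}/2$, and \eqref{eq:two} gives $4tl\ge(Nl)^{1/\alpha}$.
\end{proof}

\section{Analysis of the required pipeline length on process grids}\label{sec:analysis}

Throughout this section the layout is either the $d$-dimensional grid, with $d$ fixed, or the uncoupled layout.
We assume that
\begin{equation}\label{eq:expmom}
  \E e^{\theta_0(X+Y)}<\infty\qquad\text{for some }\theta_0>0 .
\end{equation}

\subsection{The effective time of an \spmv}

Regard the grid as a part of $\mathbb Z^d$, with independent durations on all of $\mathbb Z^d$. Let $F_s$ be
the largest weight of a path in $\mathbb Z^d$ on $\{1,\ldots,s\}$ that starts at the origin. Let $G_s(q)$ be the
largest weight of such a path that ends in $q$, for each $q$ that can be reached. These paths and their links
lie in a cube of $V_s:=(2s+1)^d$ processes. In the uncoupled layout $F_s$ is a sum of $s$ independent copies of
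$X+Y$, and we put $d=0$ and $V_s=1$. Define
\begin{equation}\label{eq:Lambda}
  \mu:=\lim_{s\to\infty}\frac{\E F_s}{s},\qquad
  \Lambda(\theta):=\lim_{s\to\infty}\frac1s\log\E e^{\theta F_s}\in[0,\infty],\qquad\theta\ge0 .
\end{equation}

\begin{lemma}\label{lem:Lambda}
The limits \eqref{eq:Lambda} exist, $\mu$ is finite and $\Lambda$ is convex. For all $m,r\ge1$, $\theta\ge0$
and real $y$,
\begin{equation}\label{eq:sandwich}
  V_m^{-1}e^{m\Lambda(\theta)}\le\E e^{\theta F_m}\le e^{m\Lambda(\theta)},\qquad
  \Prob(F_{rm}\ge ry)\ge\Prob(F_m\ge y)^r .
\end{equation}
Furthermore $\Lambda(\theta)/\theta\to\mu$ as $\theta\downarrow0$, and $\tau_{\rm free}\le\mu$ with
$\tau_{\rm free}\to\mu$ as $N\to\infty$.
\end{lemma}

\begin{proof}
Continue a heaviest path of $m$ steps by a heaviest path of $s$ steps from its endpoint. Different iterations
are independent and the lattice is translation invariant, so $F_{m+s}\ge F_m+F_s'$, where $F_s'$ is a copy of
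$F_s$ that is independent of $F_m$. By Fekete's lemma both limits in \eqref{eq:Lambda} exist and equal the
corresponding suprema. This proves that $\Lambda$ is convex, that $\E F_m\le\mu m$, and the last two
inequalities in \eqref{eq:sandwich}.

After $m$ steps a path is at one of at most $V_m$ processes. Hence
$\E e^{\theta F_{m+s}}\le V_m\,\E e^{\theta F_m}\,\E e^{\theta F_s}$, and iterating this bound gives the first
inequality in \eqref{eq:sandwich}. The case $m=1$ and \eqref{eq:expmom} show that $\Lambda(\theta_0)<\infty$.
Jensen's inequality gives $\mu\le\Lambda(\theta)/\theta$, so $\mu$ is finite.

Since $\Lambda(\theta)/\theta$ is nondecreasing, it suffices to find its limit along $\theta=m^{-1/2}$.
Truncate all durations at $K=m^{1/8}$ and mark the resulting weights with a tilde. Then
$F_m\le\tilde F_m+R$, where $R$ is the sum of the amounts cut off from the $O(m^{d+1})$ durations within
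reach. By independence and \eqref{eq:expmom},
\[
  \E e^{\theta_0R}\le\big(1+O(e^{-\theta_0K})\big)^{O(m^{d+1})}\longrightarrow1 .
\]
One iteration changes $\tilde F_m$ by at most $2K$. For $2\theta\le\theta_0$, the Cauchy--Schwarz inequality
and \eqref{eq:mcd} therefore give $\log\E e^{\theta F_m}\le\theta\mu m+\theta^2mK^2+o(1)$. By
\eqref{eq:sandwich},
\[
  \frac{\Lambda(\theta)}{\theta}\le\mu+\theta K^2+\frac{\log V_m+o(1)}{\theta m}\longrightarrow\mu .
\]

A path in the finite layout has $N$ possible starting points, so
\begin{equation}\label{eq:Hmgf}
  \E e^{\theta H(I)}\le Ne^{|I|\Lambda(\theta)} .
\end{equation}
Thus $\tau_{\rm free}\le\Lambda(\theta)/\theta$ for all $\theta>0$, and $\tau_{\rm free}\le\mu$. In the
uncoupled layout equality is immediate. For the grid, apply \eqref{eq:max} to
$\tilde F_m=\max_q\tilde G_m(q)$ and use $\E R\to0$. This yields a point $q$ with $\E G_m(q)\ge\mu m-o(m)$. The
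reflection $p\mapsto q-p$ shows that the heaviest $m$-step path from $q$ to the origin has the same weight
distribution. If $\nu\ge4m+1$, a translate of the grid contains all these paths. Traveling back and forth
between the two points gives $\tau_{\rm free}\ge\E G_m(q)/m$. Let $N\to\infty$ and then $m\to\infty$.
\end{proof}

The number $\mu$ is thus the time per \spmv{} on a large machine without reductions, including the time spent
waiting for neighbors. It takes over the role of the \spmv{} time in \eqref{eq:det}. Since
$\tau\ge\tau_{\rm free}$, no pipeline length attains a fixed time $t<\mu$ when $N$ is large.

\subsection{Sufficient and insufficient pipeline lengths}

The sufficient condition holds for every $N$.

\begin{lemma}\label{lem:upper}
Let $\theta>0$ and $\eta:=\theta t-\Lambda(\theta)>0$. If
\[
  \theta(tl-L)>\log N+\log(1+1/\eta),
\]
then $\tau\le t$.
\end{lemma}

\begin{proof}
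By \eqref{eq:Hmgf},
\[
  Q:=\sum_{s\ge0}\E e^{\theta(H(\{1,\ldots,s\})-ts)}\le\frac{N}{1-e^{-\eta}}\le N(1+1/\eta).
\]
Bound the exponential of the maximum in \eqref{eq:path} by the sum over all splittings. The variables $H(I_a)$
of one splitting are independent, so
\[
  \sum_{k\ge0}\E e^{\theta(C_k-tk)}\le\sum_{j\ge0}Q^{j+1}e^{-j\theta(tl-L)}<\infty .
\]
By Jensen's inequality $\E C_k-tk$ is bounded from above, and hence $\tau\le t$.
\end{proof}

For the converse we use the \emph{delay condition}
\begin{equation}\label{eq:delay}
  \theta u\ge1\qquad\text{and}\qquad\Prob(F_m\ge tm+u)\ge e^{-\theta u}.
\end{equation}
It states that a run of $m$ iterations which falls behind the target by $u$ is not too rare.

\begin{lemma}\label{lem:tail}
Let $0<\theta_1<\theta_2$. If $\E e^{\theta_1(F_m-tm)}>e+\theta_1/(\theta_2-\theta_1)$, then \eqref{eq:delay}
holds with $\theta=\theta_2$ for some $u$.
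\end{lemma}

\begin{proof}
Put $Z=F_m-tm$. If there is no such $u$, then
\[
  \E e^{\theta_1Z}\le e^{\theta_1/\theta_2}+\int_{1/\theta_2}^\infty\theta_1e^{\theta_1u}\,\Prob(Z\ge u)\,du
  \le e+\frac{\theta_1}{\theta_2-\theta_1}.\qedhere
\]
\end{proof}

\begin{lemma}\label{lem:lowerN}
Let the positive numbers $t,\theta,u$ and the integer $m\ge1$ depend on $N$ and satisfy \eqref{eq:delay}.
Assume that $t$ and $\theta$ are bounded, that $m=N^{o(1)}$, and that $\theta u=o(\log N)$. Fix
$\varepsilon\in(0,1)$. Then for all large $N$ and all $l$ and $L$,
\[
  \theta(tl-L)\le(1-\varepsilon)\log N\quad\Longrightarrow\quad\tau>t .
\]
\end{lemma}

\begin{proof}
Let $r=\lceil(1-\varepsilon/2)\log N/(\theta u)\rceil$ and $s=rm$. Then $r\le\log N+1$ and $s=N^{o(1)}$, and
$\theta ru\le(1-\varepsilon/3)\log N$ for large $N$. By \eqref{eq:sandwich} and \eqref{eq:delay},
\[
  \Prob(F_s\ge ts+ru)\ge e^{-\theta ru}\ge N^{-1+\varepsilon/3}.
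\]
The grid contains $\lfloor\nu/(2s+1)\rfloor^d=N^{1-o(1)}$ disjoint cubes of side $2s+1$. The paths that start at
their centers provide that many independent copies of $F_s$. The uncoupled layout provides $N$ copies. For
large $N$ the probability that none of them reaches $ts+ru$ is at most $\exp(-N^{\varepsilon/4})$. Since
$\theta(ts+ru)=N^{o(1)}$, it follows that
\[
  \theta(h_s-ts)\ge\theta ru-o(1)>(1-\varepsilon)\log N\ge\theta(tl-L).
\]
Thus $L+h_s>t(l+s)$, and \eqref{eq:lower} gives $\tau>t$.
\end{proof}

\subsection{The threshold}

For $t>\mu$ define
\begin{equation}\label{eq:vartheta}
  \vartheta(t):=\sup\{\theta>0:\ \Lambda(\theta)\le\theta t\}.
\end{equation}
Lemma~\ref{lem:Lambda} shows that $\vartheta(t)>0$. If $X+Y\le t$ almost surely, then $\vartheta(t)=\infty$
and we set $1/\vartheta(t)=0$. Otherwise $\vartheta(t)$ is finite, because
$\Lambda(\theta)\ge\log\E e^{\theta(X+Y)}$.

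\begin{theorem}\label{th:threshold}
Consider the $d$-dimensional grid or the uncoupled layout, and assume \eqref{eq:expmom}. For every $t>\mu$ and
$\varepsilon>0$ there is an $N_0$ such that, for all $N\ge N_0$, $l\ge1$ and $L\ge0$,
\begin{align}
  tl-L\ge\big(1/\vartheta(t)+\varepsilon\big)\log N&\quad\Longrightarrow\quad\tau\le t,\label{eq:suff}\\
  tl-L\le\big(1/\vartheta(t)-\varepsilon\big)\log N&\quad\Longrightarrow\quad\tau>t.\label{eq:nec}
\end{align}
Consequently the smallest pipeline length with $\tau\le t$ is
\begin{equation}\label{eq:lstar}
  l=\frac Lt+\Big(\frac1{t\,\vartheta(t)}+o(1)\Big)\log N\qquad(N\to\infty),
\end{equation}
uniformly in $L$.
\end{theorem}

\begin{proof}
Choose $0<\theta<\vartheta(t)$ with $1/\theta<1/\vartheta(t)+\varepsilon$. The convex function
$\theta'\mapsto\Lambda(\theta')-\theta't$ is negative for small $\theta'>0$ and nonpositive at some
$\theta'>\theta$. It is therefore negative at $\theta$. Lemma~\ref{lem:upper} applies with an $\eta>0$ that
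does not depend on $N$, and \eqref{eq:suff} follows.

If $\varepsilon>1/\vartheta(t)$, the hypothesis of \eqref{eq:nec} gives $\tau\ge L/l>t$. Otherwise
$\vartheta(t)$ is finite, and we choose $\vartheta(t)<\theta_1<\theta_2$ with
$\theta_2(1/\vartheta(t)-\varepsilon)<1$. Since $\Lambda(\theta_1)>\theta_1t$, the quantity
$\E e^{\theta_1(F_m-tm)}$ tends to infinity with $m$. Lemma~\ref{lem:tail} provides $m$ and $u$, independent
of $N$, that satisfy \eqref{eq:delay} with $\theta=\theta_2$. Lemma~\ref{lem:lowerN} now gives \eqref{eq:nec}.
\end{proof}

\begin{remark}\textbf{Size of the correction.}
A reduction tree has height of order $\log N$, so $L$ is typically of that order as well. When $\vartheta(t)$
is finite, the two terms in \eqref{eq:lstar} are then comparable on machines of any size. The inequalities
\eqref{eq:sandwich} determine $\Lambda$ to within $(\log V_m)/m$ from the distribution of $F_m$, which involves
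only $m$ iterations on $V_m$ processes.
\end{remark}

\begin{remark}\textbf{Runs of finite length.}
The lower bound does not rely on very long runs. For fixed $t$, the proof of \eqref{eq:nec} finds an
$s=O(\log N)$ with $L+h_s>t(l+s)$. Lemma~\ref{lem:path} then gives
$\E C_k\ge\lfloor k/(l+s)\rfloor(L+h_s)\ge t(k-l-s)$ for every $k$.
\end{remark}

\subsection{The overhead of long pipelines}

Suppose that $L\le\mu l$, so that \eqref{eq:det} predicts a fully hidden reduction. We now determine how fast
$\tau$ approaches $\mu$ as $l/\log N$ grows. The answer depends on the behavior of $\Lambda$ near zero.

\begin{theorem}\label{th:deep}
In the setting of Theorem~\ref{th:threshold}, assume that for some $\kappa,\beta>0$
\begin{equation}\label{eq:expansion}
  \Lambda(\theta)=\mu\theta+(\kappa+o(1))\,\theta^{1+\beta}\qquad(\theta\downarrow0).
\end{equation}
Let $N\to\infty$ with $l/\log N\to\infty$, $l=N^{o(1)}$ and $0\le L\le\mu l$. Let $\theta_N$ be the positive
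solution of
\begin{equation}\label{eq:root}
  \theta_N(\mu l-L)+\kappa\,l\,\theta_N^{1+\beta}=\log N .
\end{equation}
Then $\tau-\mu=(1+o(1))\,\kappa\,\theta_N^\beta$.
\end{theorem}

\begin{proof}
Write $\theta=\theta_N$ and $x=\kappa\theta^\beta$, so that $\theta((\mu+x)l-L)=\log N$. From
$\kappa l\theta^{1+\beta}\le\log N$ we get $\theta\to0$. Then $\log N\le\theta(\mu+\kappa)l$ for large $N$,
which gives $\log(1/\theta)=o(\log N)$. Fix $\varepsilon\in(0,1/3)$.

For the upper bound take $t=\mu+(1+2\varepsilon)^\beta x$ and $\theta_+=(1+\varepsilon)\theta$. By
\eqref{eq:expansion},
\[
  \eta:=\theta_+t-\Lambda(\theta_+)=\theta_+x\big((1+2\varepsilon)^\beta-(1+\varepsilon)^\beta+o(1)\big).
\]
Thus $\eta>0$ for large $N$, and $\log(1+1/\eta)=o(\log N)$. Since
$\theta_+(tl-L)\ge(1+\varepsilon)\log N$, Lemma~\ref{lem:upper} gives $\tau\le t$ for large $N$.

For the lower bound take $t=\mu+(1-3\varepsilon)^\beta x$, $\theta_1=(1-2\varepsilon)\theta$ and
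$\theta_2=(1-\varepsilon)\theta$. Now
\[
  \zeta:=\Lambda(\theta_1)-\theta_1t=\theta_1x\big((1-2\varepsilon)^\beta-(1-3\varepsilon)^\beta+o(1)\big)
\]
is positive and of exact order $\theta^{1+\beta}$. Put $D=d(1+\beta)+1$ and
$m=\lceil D\log(1/\theta)/\zeta\rceil$, so that $m=N^{o(1)}$. By \eqref{eq:sandwich},
\[
  \E e^{\theta_1(F_m-tm)}\ge\frac{e^{m\zeta}}{V_m}\ge\frac{\theta^{-D}}{(2m+1)^d}\longrightarrow\infty,
\]
whereas $\theta_1/(\theta_2-\theta_1)\le1/\varepsilon$. For large $N$, Lemma~\ref{lem:tail} therefore gives a
$u$ that satisfies \eqref{eq:delay} with the parameter $\theta_2$. To bound $u$ from above we apply Markov's
inequality with the parameter $\theta$:
\[
  e^{-\theta_2u}\le\Prob(F_m\ge tm+u)\le e^{m(\Lambda(\theta)-\theta t)-\theta u}.
\]
Since $\Lambda(\theta)-\theta t=O(\zeta)$, we obtain
$\varepsilon\theta u=O(m\zeta)=O(\log(1/\theta))=o(\log N)$. Lemma~\ref{lem:lowerN} thus applies with the
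parameter $\theta_2$. Because $\theta_2(tl-L)\le(1-\varepsilon)\log N$, it gives $\tau>t$ for large $N$.
Letting $\varepsilon\to0$ completes the proof.
\end{proof}

\section{Closed form results for a partition by rows}\label{sec:chain}

The experiments in \cite{CCV} distribute a five-point Laplacian over the processes in consecutive groups of
rows. If every group contains at least one grid line, the resulting layout is the chain. We consider the chain
with
\begin{equation}\label{eq:expnoise}
  X=c_X+\sigma\xi,\qquad Y=c_Y+\sigma\xi',\qquad c:=c_X+c_Y,
\end{equation}
where $c_X,c_Y\ge0$, $\sigma>0$, and $\xi,\xi'$ are exponential with mean one. The two phases may have
different deterministic costs, but their noise has the same scale.

\subsection{The effective time of an \spmv{} on the chain}

We need two published results. Let $W_n=M^*M$, where $M$ is an $n\times n$ matrix of independent standard
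complex Gaussian entries with $\E|M_{ij}|^2=1$, and let $\lambda_n$ be the largest eigenvalue of $W_n$.

\begin{theorem}[Johansson \cite{Joh}]\label{th:joh}
Place independent exponential weights of mean one on $\{1,\ldots,n\}^2$. The largest weight of an up-right
lattice path from $(1,1)$ to $(n,n)$ has the same distribution as $\lambda_n$.
\end{theorem}

\begin{theorem}[Haagerup and Thorbj{\o}rnsen \cite{HT}]\label{th:ht}
For $0\le\theta<1$,
\[
  \E\tr\big(W_ne^{\theta W_n}\big)=\frac{n^2\,{}_2F_1(1-n,1-n;2;\theta^2)}{(1-\theta)^{2n}}
  =\frac{n^2}{(1-\theta)^{2n}}\sum_{j=0}^{n-1}\binom{n-1}{j}^2\frac{\theta^{2j}}{j+1}.
\]
\end{theorem}

The next lemma identifies the chain with this lattice model. The resulting formula is the Legendre dual of the
known upper tail rate function \cite{Sep,Joh}; we include a short derivation.

\begin{lemma}\label{lem:chain}
For the chain with noise \eqref{eq:expnoise},
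\begin{equation}\label{eq:chainLambda}
  \Lambda(\theta)=c\,\theta+4\artanh(\sigma\theta),\qquad0\le\theta<1/\sigma,
\end{equation}
and $\Lambda(\theta)=\infty$ for $\theta\ge1/\sigma$. In particular $\mu=c+4\sigma$.
\end{lemma}

\begin{proof}
Every path of $s$ steps contains the deterministic cost $cs$, so we may assume $c=0$ and, after rescaling,
$\sigma=1$. The cases $\theta=0$ and $\theta\ge1$ are clear. Let $0<\theta<1$.

Joining a path from $0$ to $q$ with a path back to $0$, and using the reflection $p\mapsto q-p$, gives
$(\E e^{\theta G_s(q)})^2\le\E e^{\theta G_{2s}(0)}$. Hence
\[
  \E e^{\theta G_s(0)}\le\E e^{\theta F_s}\le(2s+1)\big(\E e^{\theta G_{2s}(0)}\big)^{1/2},
\]
and it suffices to find the growth rate of $\E e^{\theta G_s(0)}$.

Place the link $\{p,p+1\}$ at position $p+\frac12$. A path of $s$ steps is then a walk of $2s$ moves
$\pm\frac12$, and each point in space and time carries its own independent exponential weight. The walks from
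$0$ to $0$ correspond to the up-right paths from $(1,1)$ to $(s+1,s+1)$, with the weight at $(1,1)$ left out.
Theorem~\ref{th:joh} therefore gives $\E e^{\theta G_s(0)}=(1-\theta)\,\E e^{\theta\lambda_{s+1}}$.

Let $S_n(\theta)$ be the expectation in Theorem~\ref{th:ht}. The $n$ numbers $\binom{n-1}j\theta^j$ add up to
$(1+\theta)^{n-1}$, so the sum of their squares lies between $(1+\theta)^{2n-2}/n$ and $(1+\theta)^{2n-2}$.
Consequently
\[
  \frac1n\log S_n(\theta)\longrightarrow2\log\frac{1+\theta}{1-\theta}=4\artanh\theta .
\]
For $\lambda\ge0$ and $0<\theta'<\theta$ we have
$(\theta-\theta')\lambda e^{\theta'\lambda}\le e^{\theta\lambda}\le e+\lambda e^{\theta\lambda}$. It follows that
\[
  \frac{\theta-\theta'}{n}\,S_n(\theta')\le\E e^{\theta\lambda_n}\le e+S_n(\theta).
\]
Let $n\to\infty$ and then $\theta'\uparrow\theta$ to obtain \eqref{eq:chainLambda}. The value of $\mu$ follows
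from Lemma~\ref{lem:Lambda}.
\end{proof}

For $t>\mu$, the number $\vartheta(t)$ is thus the solution $\theta\in(0,1/\sigma)$ of
$t=c+4\artanh(\sigma\theta)/\theta$. For example, the target $t=c+4\sigma\log3\approx\mu+0.39\,\sigma$ has
$\vartheta(t)=1/(2\sigma)$. To leading order, the pipeline must then be sized for a latency of
$L+2\sigma\log N$ instead of $L$.

\subsection{Time per iteration}

\begin{corollary}\label{cor:limit}
Consider the chain with noise \eqref{eq:expnoise}. Let $N\to\infty$ with $l/\log N\to a\in(0,\infty)$ and
$L/\log N\to g\in[0,\infty)$. Then
\[
  \tau\longrightarrow\frac{g+1/\theta_*}{a},\qquad\text{where }\theta_*\in(0,1/\sigma)\text{ solves}\quad
  (ac-g)\,\theta_*+4a\artanh(\sigma\theta_*)=1 .
\]
The limit is strictly larger than the value $\max(g/a,\mu)$ predicted by \eqref{eq:det}. For $c=g=0$ it equals
$(\sigma/a)\coth\big(1/(4a)\big)$.
\end{corollary}

\begin{proof}
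The function $a\Lambda(\theta)-g\theta$ is convex, vanishes at zero and tends to infinity as
$\theta\uparrow1/\sigma$. Hence $\theta_*$ exists and is unique. Put
$t_*=\Lambda(\theta_*)/\theta_*=(g+1/\theta_*)/a$. Since $\Lambda(\theta)/\theta$ is strictly increasing, we
have $t_*>\mu$ and $\vartheta(t_*)=\theta_*$. Clearly also $t_*>g/a$. The function $ta-g-1/\vartheta(t)$ is
strictly increasing for $t>\mu$ and vanishes at $t_*$. Theorem~\ref{th:threshold} therefore shows that
eventually $\tau\le t$ for each $t>t_*$, and eventually $\tau>t$ for each $t\in(\mu,t_*)$. For $c=g=0$ we have
$\sigma\theta_*=\tanh(1/(4a))$.
\end{proof}

On this chain a pipeline of length proportional to $\log N$ thus never hides the reduction completely, even if
$L=0$. Longer pipelines are covered by the next result.

\begin{corollary}\label{cor:deep}
Let $N\to\infty$ with $l/\log N\to\infty$ and $l=N^{o(1)}$, and fix $\delta\in(0,1)$. For the chain with noise
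\eqref{eq:expnoise}, and for the uncoupled layout with \eqref{eq:expmom} and
$v:=\operatorname{Var}(X+Y)>0$, the overhead $\tau-\mu$ is given by Table~\ref{tab:overhead} up to a factor
$1+o(1)$.
\end{corollary}

\begin{table}[ht]
\centering
\renewcommand{\arraystretch}{2.3}
\begin{tabular}{|l|c|c|c|}
\hline
 & $\mu$ & $\tau-\mu$ for $L\le(1-\delta)\mu l$ & $\tau-\mu$ for $L=\mu l$\\
\hline
no noise \cite{CCV} & $X+Y$ & $0$ & $0$\\
uncoupled layout & $\E(X+Y)$ & $\dfrac v2\,\dfrac{\log N}{\mu l-L}$ &
  $\Big(\dfrac v2\Big)^{1/2}\Big(\dfrac{\log N}{l}\Big)^{1/2}$\\
chain with \eqref{eq:expnoise} & $c+4\sigma$ & $\dfrac{4\sigma^3}{3}\Big(\dfrac{\log N}{\mu l-L}\Big)^2$ &
  $\Big(\dfrac43\Big)^{1/3}\sigma\,\Big(\dfrac{\log N}{l}\Big)^{2/3}$\\[4pt]
\hline
\end{tabular}
\caption{Leading term of the overhead per iteration of p($l$)-CG under the assumptions of
Corollary~\ref{cor:deep}. The first row is the deterministic estimate \eqref{eq:det}.}
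\label{tab:overhead}
\end{table}

\begin{proof}
By \eqref{eq:chainLambda}, the chain satisfies \eqref{eq:expansion} with $\beta=2$ and $\kappa=4\sigma^3/3$. In
the uncoupled layout $\Lambda(\theta)=\log\E e^{\theta(X+Y)}$, so $\beta=1$ and $\kappa=v/2$. We apply
Theorem~\ref{th:deep}. If $L\le(1-\delta)\mu l$, the second term in \eqref{eq:root} is negligible compared with
the first, because $\theta_N\to0$. Hence $\theta_N=(1+o(1))\log N/(\mu l-L)$. If $L=\mu l$, then
$\theta_N=(\log N/(\kappa l))^{1/(1+\beta)}$. Substituting into $\kappa\theta_N^\beta$ gives the entries.
\end{proof}

\begin{remark}\textbf{The role of the halo exchange.}
For the noise \eqref{eq:expnoise}, waiting for neighbors raises $\mu$ from $c+2\sigma$ to $c+4\sigma$. It also
removes the quadratic term from $\Lambda$, so the additional cost of the reduction decays faster with $l$. A
model of independent processes therefore mispredicts both the base cost and the benefit of a longer pipeline.
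In both layouts the decay is slower at the balance point $L=\mu l$ than when $L\le(1-\delta)\mu l$.
\end{remark}

\section{Conclusions}\label{sec:concl}

We have analyzed the schedule of p($l$)-CG in a timing model with independent noise, a fixed reduction latency
and negligible vector updates. In this model the maximal speedup $2l+1$ of \cite{CCV} cannot be exceeded on any
communication graph. The rule that a pipeline of length $L/\mu$ hides the reduction does not carry over. On
process grids with exponentially decaying noise, a time per iteration $t>\mu$ requires a pipeline that covers
the latency $L+(1/\vartheta(t)+o(1))\log N$, and the p($l$)-CG schedule attains this bound. By
Remark~\ref{rem:scope}, no change to the recurrences that keeps the same dependencies can do better. For a
chain with exponential noise of equal scale in both phases, the leading constants are explicit.

The sharp statements are asymptotic in $N$. We have not quantified their error terms or compared them with
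measurements. Correlated noise and contention between reductions are outside the model, and so is the effect of
rounding errors on the number of iterations. The exponents $2$ and $2/3$ are proved only for the noise
\eqref{eq:expnoise}. By Theorem~\ref{th:deep} they would extend to any other noise distribution on the chain for
which the expansion \eqref{eq:expansion} can be established with $\beta=2$.

\end{document}
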